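\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Qad}{Q^{\mathrm{ad}}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title[Attainable Crack Patterns]{Attainable Crack Patterns in Coefficient Control of Phase-Field Fracture}
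\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which phase fields can be produced under a fixed load by choosing the elasticity tensor in a time-discrete model of the planar single edge notched tension test. Let the bounds on the tensor depend on the target. Then every uniformly positive $W^{2,\infty}$ target with zero Neumann data and uniformly positive driving force solves one time step exactly for some tensor, and the phase fields attainable in the first step are dense in an explicit convex set. The space $W^{2,\infty}$ cannot be replaced by $W^{2,p}$ with $p<\infty$: for every fixed pair of bounds, a generic target with continuous Laplacian has positive distance from all states at all time steps. This follows from a general theorem, valid in every dimension. Under a homogeneous, constant-coefficient, cocanceling differential constraint, the values of a weakly continuous quantity on bounded fields cover only a meagre set of continuous functions. The full form of this theorem contains both Ornstein's non-inequality and the Burago--Kleiner--McMullen theorem on Jacobians.
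\end{abstract}

\maketitle

\section{Introduction}
This article concerns the free material optimization problem
\begin{equation}\label{eq:P}
\begin{aligned}
\min\;&\sum_{i=1}^M\frac12\|\phi^i-\phi_d\|^2\\
\text{s.t.}\;&\left\{
\begin{aligned}
&(u^i,\phi^i)_{i=1}^M\text{ solves a phase-field fracture model with tensor }q,\\
&q_{\min}I\preccurlyeq q\preccurlyeq q_{\max}I.
\end{aligned}\right.
\end{aligned}
\end{equation}
Here $u^i$ is the displacement and $\phi^i$ the phase field at time step $i$, the target $\phi_d$ encodes a crack pattern, and the load is fixed. Hehl, Khimin, Neitzel, Simon, Wick, and Wollner \cite[Section~6]{HKNSWW} proposed this problem, with additional Tikhonov and barrier terms, and studied it numerically. We ask which targets can be produced by a material at all.

The tensor enters the phase-field equation only through the product $\sigma:e(u)$ of stress and strain, which we call the energy density. Prescribing the phase field prescribes this product, and the bounds on $q$ make it comparable to $|\sigma|^2+|e(u)|^2$. For a uniformly positive target with bounded Laplacian, we therefore have to solve
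\begin{equation}\label{eq:W}
\dv\sigma=0,\qquad\sigma:e(u)=W
\end{equation}
for given $W$ and given boundary conditions, with bounded stress and strain. The bounds must hold even at the tip of the notch.

The phase-field approach to fracture originates in \cite{BFM}. Optimal control of the present model by boundary forces was analyzed in \cite{NWW1,NWW2}, and we refer to \cite{HKLS} for free material optimization. We know of no earlier attainability result for \eqref{eq:P}.

The closest relative of \eqref{eq:W} is the equation $\det\nabla y=W$. Dacorogna and Moser \cite{DM} solved it for positive H\"older data. Burago and Kleiner \cite{BK} and McMullen \cite{McM} showed that bounded, uniformly positive data need not admit a bi-Lipschitz solution; see also \cite{DKK}. Tak\'a\v{c} \cite{Tak} extended this to infinite sums of Jacobians of Lipschitz maps, with Lipschitz weights. For related questions in Hardy and Lebesgue spaces we refer to \cite{Lin,GKL} and to \cite{HS}, where solvability of the single Jacobian equation in the critical Sobolev space is disproved. In the linear case, the analogous failure for the divergence \cite{Pre,McM} is dual to an instance of Ornstein's non-inequality \cite{Orn}; other proofs of the latter are discussed in \cite{KK,Cas}. These results do not decide \eqref{eq:W}. In the plane, $\sigma:e(u)$ is locally a sum of two Jacobians, but bounded strain does not make $u$ Lipschitz continuous.

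Our first contribution is a global solution of \eqref{eq:W} on the notched square whenever $W$ is the divergence of a Lipschitz field. It yields exact attainability, in one time step and with bounds depending on the target, of all $W^{2,\infty}$ targets that satisfy the Neumann condition and the strict form of the necessary sign conditions. The second contribution is a dichotomy for arbitrary weakly continuous quantities under homogeneous constant-coefficient constraints. It decides exactly when all continuous data can be realized by bounded fields, and it requires no rank condition. Applied to \eqref{eq:W}, it shows that a generic target with continuous Laplacian is unattainable, whatever the bounds on $q$.

Section~\ref{sec:setting} fixes the model. In Section~\ref{sec:positive}, we construct materials for given targets. Section~\ref{sec:general} proves the dichotomy and can be read on its own, and Section~\ref{sec:negative} applies it to fracture. Section~\ref{sec:outlook} lists what remains open.

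\section{Problem Statement and Basic Estimates}\label{sec:setting}
We first describe the specimen and then rewrite the state equation as a condition on the energy density.

\subsection{Notation and Assumptions}
We use the single edge notched square
\[
\Omega=(0,1)^2\setminus\big([\tfrac12,1]\times\{\tfrac12\}\big)
\]
with halves $\Omega^-=(0,1)\times(0,\frac12)$ and $\Omega^+=(0,1)\times(\frac12,1)$. The bottom side $\Gamma_D$ is clamped, and the traction $(0,f_0)$ acts on the top side $\Gamma_N$. The space $H^1_D$ consists of the fields in $H^1(\Omega;\R^2)$ that vanish on $\Gamma_D$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, $\Sym$ for the symmetric $2\times2$ matrices, and $e(u)$ for the symmetric gradient. Given \emph{bounds} $0<q_{\min}<q_{\max}$, the set $\Qad$ consists of all measurable fields $q$ of symmetric linear maps of $\Sym$ with $q_{\min}I\preccurlyeq q\preccurlyeq q_{\max}I$. The \emph{parameters} of the model are
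\[
\eps,G_c>0,\qquad0<\kappa<1,\qquad\eta,\gamma\ge0,\qquad f_0\ne0.
\]

Continuity and H\"older continuity refer to the completion $\hat\Omega$ of $\Omega$ in its inner distance. This compact space distinguishes the two faces of the notch. The Neumann Laplacian $\Delta_N\colon H^1(\Omega)\to H^1(\Omega)^*$ is given by $\langle\Delta_N\phi,\zeta\rangle=-(\nabla\phi,\nabla\zeta)$. Thus the statement $\Delta_N\phi\in L^\infty(\Omega)$ includes the homogeneous Neumann condition.

For $\delta>0$, the resolvent $\mathcal R_\delta=(1-\delta\Delta_N)^{-1}$ preserves order and constants and commutes with $\Delta_N$. It maps bounded functions to H\"older continuous ones. Indeed, every boundary point of $\hat\Omega$ has a neighborhood that is bi-Lipschitz equivalent to a half disc (at the tip, halve the polar angle). Hence even reflection and the De Giorgi--Nash theorem \cite[Theorem~8.24]{GT} apply.

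\subsection{The State Equation}
Set $g(t)=(1-\kappa)t^2+\kappa$ and
\[
r(\phi,\phi^-)=\frac{G_c}{\eps}(1-\phi)-\eta(\phi-\phi^-)-\gamma\max(0,\phi-\phi^-).
\]
Given the previous phase field $\phi^-$, one time step of the model in \cite{HKNSWW} asks for $u\in H^1_D$ and $\phi\in H^1(\Omega)\cap L^\infty(\Omega)$ such that
\begin{align}
(g(\phi)\,qe(u),e(v))&=f_0\int_{\Gamma_N}v_2,\label{eq:u}\\
\eps G_c(\nabla\phi,\nabla\zeta)-(r(\phi,\phi^-),\zeta)+(1-\kappa)\int_\Omega\phi\,\zeta\,qe(u):e(u)&=0\label{eq:phi}
\end{align}
for all $v\in H^1_D$ and $\zeta\in H^1(\Omega)\cap L^\infty(\Omega)$.

\begin{definition}
A \emph{trajectory} of $q$ is a finite or infinite sequence $(u^i,\phi^i)_{i\ge1}$ of solutions of \eqref{eq:u}--\eqref{eq:phi} with $\phi^-=\phi^{i-1}$ and $\phi^0=1$. A function $\phi$ is \emph{attainable from $\phi^-$} if \eqref{eq:u}--\eqref{eq:phi} hold for some bounds, some $q\in\Qad$, and some $u$.
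\end{definition}

As in the formulation of \cite{HKNSWW}, every solution of the equations counts as a state. We do not assert uniqueness or stability of states.

With the stress $\sigma=g(\phi)qe(u)$ and $m(t)=(1-\kappa)t/g(t)$, equation \eqref{eq:phi} reads
\begin{equation}\label{eq:F}
m(\phi)\,\sigma:e(u)=F(\phi,\phi^-):=\eps G_c\Delta_N\phi+r(\phi,\phi^-).
\end{equation}
We call $F$ the driving force. It must be nonnegative if $\phi\ge0$ is attainable from $\phi^-$.

\begin{lemma}\label{lem:bounds}
Along every trajectory, $0\le\phi^i\le1$ and $\eps G_c\|\nabla\phi^i\|^2\le G_c/\eps+\eta$.
\end{lemma}
\begin{proof}
Let $0\le\phi^-\le1$. Then $r<0$ where $\phi>1$, and $r>0$ where $\phi<0$. For $\zeta=\max(\phi-1,0)$ and for $\zeta=\min(\phi,0)$, all three terms in \eqref{eq:phi} are nonnegative, and the second is positive unless $\zeta=0$. This gives the first claim by induction. The second follows from the choice $\zeta=\phi$.
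\end{proof}

\section{Attainable Phase Fields}\label{sec:positive}
In this section, we construct one admissible stress that is bounded and has a bounded inverse. For this stress, \eqref{eq:W} becomes the linear equation $\dv(\sigma u)=W$. The tensor is then recovered pointwise. In the first two subsections, $c$ and $C$ denote positive absolute constants.

\subsection{A Nondegenerate Stress Field}
Let $\rho=\dist(\cdot,\partial\Omega)$, where $\partial\Omega$ includes the notch. The \emph{Whitney squares} are the maximal closed dyadic squares $S\subset\Omega$ with $\dist(S,\partial\Omega)\ge4\diam S$. They cover $\Omega$ and have disjoint interiors. On the concentric square $3S$ we have
\[
3\diam S\le\rho\le12\diam S.
\]
Consequently, if $3S$ meets $3S'$, the sizes of $S$ and $S'$ differ by a factor of at most $4$.

Divide each Whitney square into $16$ equal squares and cut these along both diagonals. This yields a family $\mathcal T$ of open right isosceles triangles that is locally finite in $\Omega$. Each $T\in\mathcal T$ lies in $\Omega^+$ or in $\Omega^-$. We denote its centroid by $x_T$ and its diameter by $h_T$, so that $ch_T\le\rho\le Ch_T$ on $T$. Two triangles are \emph{neighbors} if their boundaries share a segment. This segment is then a full side of one of them, and a disc of radius $ch_T$ about its midpoint lies in the union of their closures. The number of neighbors of a triangle is bounded.

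\begin{lemma}\label{lem:chain}
There is $T_*\in\mathcal T$ such that each $T\in\mathcal T$ is the start of a chain $T=T_1,\dots,T_n=T_*$ of distinct triangles, consecutive ones being neighbors, with
\[
T\subset B(x_{T_j},Ch_{T_j})\quad\text{for all }j.
\]
\end{lemma}
\begin{proof}
Fix triangles $T^\pm\subset\Omega^\pm$ and a chain from $T^-$ to $T_*:=T^+$. For $T\subset\Omega^\pm$, choose $x\in T$ such that the segment from $x$ to $x_{T^\pm}$ avoids the countably many vertices. The triangles that it crosses form a chain. Since $\dist(\cdot,\partial\Omega^\pm)$ is concave on $\Omega^\pm$, every point $y$ of the segment satisfies
\[
\rho(y)\ge\dist(y,\partial\Omega^\pm)\ge c|y-x|,
\]
and hence also $h_T\le C\rho(x)\le C\rho(y)$. This proves the inclusion for these triangles. If $T\subset\Omega^-$, append the fixed chain, enlarge $C$, and remove loops.
\end{proof}

\begin{lemma}\label{lem:stress}
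There is $\bar\sigma\in L^\infty(\Omega;\Sym)$ with
\begin{equation}\label{eq:equil}
(\bar\sigma,e(v))=\int_{\Gamma_N}v_2\qquad\forall v\in H^1_D
\end{equation}
that is smooth on each $T\in\mathcal T$ and satisfies there
\begin{equation}\label{eq:nondeg}
|\bar\sigma|+|\bar\sigma^{-1}|+h_T|\nabla\bar\sigma|\le C.
\end{equation}
\end{lemma}
\begin{proof}
We use that $\cof D^2\Phi$ is symmetric and divergence free for every $\Phi\in C^{1,1}$.

\emph{Step 1: a bounded stress that carries the load.} Let $\chi_1$ be smooth with $\chi_1=0$ on $[0,\frac18]$ and $\chi_1=1$ on $[\frac14,1]$. Let $\chi_2\in C_c^\infty(-\frac14,\frac14)$ equal $1$ near $0$. Put
\[
\Phi(x)=\frac{x_1^2}{2}-\frac{(1-x_1)^2}{2}\,\chi_1(x_1)\,\chi_2\Big(\frac{x_2-1/2}{1-x_1}\Big),\qquad\sigma_0=\cof D^2\Phi.
\]
The second term of $\Phi$ is smooth on the closed square except at $(1,\frac12)$, and near this point it is homogeneous of degree two. Thus $|\sigma_0|+\rho|\nabla\sigma_0|\le C$. Away from this point, $\Phi$ is affine near the notch and equals $x_1^2/2$ near the outer boundary. Hence the traction of $\sigma_0$ is $(0,1)$ on $\Gamma_N$ and vanishes on the vertical sides and on the notch. Green's formula on $\Omega^\pm$ shows that $\sigma_0$ satisfies \eqref{eq:equil}.

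\emph{Step 2: a compactly supported self-stress.} We use the Zwart--Powell element $Z$, see \cite{Zw}. On the octagon $\{|x_1|,|x_2|\le\frac32,\ |x_1|+|x_2|\le2\}$ it is given by
\[
4Z=2-2|x|^2+2\sum_{i=1}^2\big(|x_i|-\tfrac12\big)_+^2+\sum_\pm\big(|x_1\pm x_2|-1\big)_+^2,
\]
and it vanishes elsewhere. Next to the sides of the octagon, the formula reduces to $2(|x_i|-\frac32)^2$ or to $(|x_1|+|x_2|-2)^2$, so $Z\in C^{1,1}(\R^2)$. The divergence-free field $\tau_*=-\cof D^2Z$ equals $I$ on $S_*=[-\frac12,\frac12]^2$ and vanishes outside $3S_*$. It is constant on each of the triangles into which the diagonals cut the squares $S_*+k$, $k\in\mathbb Z^2$.

\emph{Step 3: superposition.} For a Whitney square $S$, let $\tau_S$ be the composition of $\tau_*$ with the homothety that maps $S$ onto $S_*$. By the comparison of sizes above, $\tau_S$ is constant on every $T\in\mathcal T$. Each $3S$ meets a bounded number of other squares $3S'$. We can therefore assign colors $j(S)\in\{1,\dots,N_0\}$ such that the squares $3S$ of one color are disjoint. For $t\in\R^{N_0}$, set
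\[
\tau=\sum_St_{j(S)}\tau_S.
\]
Each term is divergence free with compact support in $\Omega$. By dominated convergence, $(\tau,e(v))=0$ for all $v\in H^1_D$.

On each triangle, $\tau=\sum_jt_jA_j$, where the $A_j$ belong to the finite set of values of $\tau_*$ and at least one of them is $I$. Thus $\det\tau$ is one of finitely many nonzero polynomials in $t$. Choose $t$ outside their zero sets. Then $|\tau|+|\tau^{-1}|\le C$, and $\bar\sigma=\sigma_0+\Lambda\tau$ has the required properties for a large constant $\Lambda$.
\end{proof}

\subsection{Prescribing the Energy Density}
We begin with a correction of boundary values on one triangle.

\begin{lemma}\label{lem:triangle}
Let $y\colon\overline T\to\R^2$ have Lipschitz constant $L$ and satisfy $\int_T\dv y=0$. Then there is a field $\tilde y$ with Lipschitz constant at most $CL$ such that $\dv\tilde y=\dv y$ in $T$ and $\tilde y=0$ on $\partial T$.
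\end{lemma}
\begin{proof}
The field $G=(-y_2,y_1)$ has zero circulation around $\partial T$, so it has a primitive $\Psi$ along $\partial T$. Any $x,x'\in\partial T$ are joined by a boundary arc of length at most $C|x-x'|$. Therefore
\begin{gather*}
|G(x')-G(x)|\le L|x'-x|,\\
|\Psi(x')-\Psi(x)-G(x)\cdot(x'-x)|\le CL|x'-x|^2.
\end{gather*}
Under these two conditions, Whitney's extension theorem \cite[Chapter~VI, Theorem~4]{St}, applied after scaling and subtracting an affine function, extends $\Psi$ to $\R^2$ such that $\nabla\Psi=G$ on $\partial T$ and $\nabla\Psi$ has Lipschitz constant at most $CL$. Take $\tilde y=y-(\partial_2\Psi,-\partial_1\Psi)$.
\end{proof}

The mean values are matched by transport along chains, a device familiar from the divergence equation on John domains \cite{DRS}.

\begin{proposition}\label{prop:energy}
Suppose that on each of the two rectangles $\Omega^\pm$ we have $W=\dv w$ for a field $w$ with Lipschitz constant at most $L$. Then there is $u\in H^1_D$ with
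\[
\bar\sigma:e(u)=W\quad\text{and}\quad|\nabla u|\le CL\qquad\text{a.e. in }\Omega.
\]
\end{proposition}
\begin{proof}
Let $u_0(x)=(0,x_2)\int_\Omega W$ and $\mu_T=\int_T(W-\bar\sigma:e(u_0))$. Then $|\mu_T|\le CL|T|$, and \eqref{eq:equil} gives $\sum_T\mu_T=0$.

For each ordered pair of neighbors $T,T'$ there is a smooth field $b_{TT'}$, supported in $\overline T\cup\overline{T'}$, such that
\begin{equation}\label{eq:bubble}
\int_T\bar\sigma:e(b_{TT'})=1=-\int_{T'}\bar\sigma:e(b_{TT'}),\qquad|\nabla b_{TT'}|\le Ch_T^{-2}.
\end{equation}
To see this, let $z$ be the midpoint of the common segment and $\mathbf n$ the outer normal of $T$ there. Taking traces from $T$, \eqref{eq:nondeg} gives $\bar\sigma\mathbf n\cdot\bar\sigma(z)\mathbf n\ge c$ within distance $ch_T$ of $z$. Multiply the vector $\bar\sigma(z)\mathbf n$ by a standard bump of this radius and height one. By Green's formula, the first integral in \eqref{eq:bubble} is at least $ch_T$ for this field, and we normalize it to $1$. The second identity follows from \eqref{eq:equil}.

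With the chains of Lemma~\ref{lem:chain}, define
\[
u_1=u_0+\sum_{T\ne T_*}\mu_T\sum_{j<n}b_{T_jT_{j+1}}.
\]
A field $b_{T'T''}$ occurs only for triangles $T\subset B(x_{T'},Ch_{T'})$, and at most once for each of them. The absolute values of its coefficients thus add up to at most $CLh_{T'}^2$. Hence $|\nabla u_1|\le CL$ and $|u_1-u_0|\le CL\rho$. By \eqref{eq:bubble}, the integrals telescope along each chain. Together with $\sum_T\mu_T=0$, this gives
\[
\int_T\big(W-\bar\sigma:e(u_1)\big)=0\qquad\text{for every }T\in\mathcal T.
\]

On $T$, the field $y_T=w-\bar\sigma\,(u_1-u_1(x_T))$ has Lipschitz constant at most $CL$ by \eqref{eq:nondeg}. Since $\bar\sigma$ is symmetric and divergence free, $\dv y_T=W-\bar\sigma:e(u_1)$. Let $\tilde y_T$ be given by Lemma~\ref{lem:triangle}, and set
\[
u=u_1+\bar\sigma^{-1}\tilde y_T\quad\text{on }T.
\]
The correction vanishes on $\partial T$ and is bounded by $CLh_T$. By \eqref{eq:nondeg}, its gradient is bounded by $CL$. Thus $u$ is locally Lipschitz in $\Omega$ with $|\nabla u|\le CL$ and $|u-u_0|\le CL\rho$, so that $u\in H^1_D$. Finally, $\bar\sigma:e(u)=\bar\sigma:e(u_1)+\dv\tilde y_T=W$ on $T$.
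\end{proof}

\subsection{Exact and Approximate Attainability}
It remains to pass from a target to an energy density, and from stress and strain to a tensor.

\begin{theorem}\label{thm:exact}
Let $\phi^-\in W^{1,\infty}(\Omega)$. Let $\phi_d\in H^1(\Omega)\cap L^\infty(\Omega)$ satisfy $\Delta_N\phi_d\in L^\infty(\Omega)$ and
\begin{equation}\label{eq:pos}
\essinf_\Omega\phi_d>0,\qquad\essinf_\Omega F(\phi_d,\phi^-)>0.
\end{equation}
If $\phi_d\in W^{2,\infty}(\Omega)$, or if $\Delta_N\phi_d$ is H\"older continuous, then $\phi_d$ is attainable from $\phi^-$, with a displacement in $W^{1,\infty}(\Omega;\R^2)$.
\end{theorem}
\begin{proof}
Put $a=1/m(\phi_d)$ and $W=aF(\phi_d,\phi^-)$. Then $W$ lies between two positive constants. If $\phi_d\in W^{2,\infty}(\Omega)$, then also $a\in W^{2,\infty}(\Omega)$, and
\[
W=\dv(\eps G_c\,a\nabla\phi_d)+b,\qquad b=a\,r(\phi_d,\phi^-)-\eps G_c\nabla a\cdot\nabla\phi_d.
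\]
On $\Omega^\pm$, the function $b$ is Lipschitz and is the divergence of the Lipschitz field $(\int_0^{x_1}b(t,x_2)\,\mathrm dt,0)$. If instead $\Delta_N\phi_d$ is H\"older continuous, then so are $\phi_d=\mathcal R_1(\phi_d-\Delta_N\phi_d)$ and $W$. We extend $W|_{\Omega^\pm}$ to a compactly supported H\"older function on $\R^2$. Its Newtonian potential is of class $C^2$ by \cite[Lemma~4.2]{GT}, and we take the gradient as $w$.

In both cases, Proposition~\ref{prop:energy} applies to $W/f_0$. It provides $u\in H^1_D$ with bounded gradient such that $\sigma=f_0\bar\sigma$ and $e=e(u)$ satisfy $\sigma:e=W$. Consider the BFGS update of a multiple of the identity on $\Sym$,
\[
\tilde q=\frac{\sigma\otimes\sigma}{W}+\frac{|\sigma|^2}{W}\Big(I-\frac{e\otimes e}{|e|^2}\Big).
\]
It satisfies $\tilde qe=\sigma$, and we claim that
\begin{equation}\label{eq:qbounds}
\frac{W}{3|e|^2}\,I\preccurlyeq\tilde q\preccurlyeq\frac{2|\sigma|^2}{W}\,I.
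\end{equation}
The upper bound is clear. For the lower bound, write $z\in\Sym$ as $z=te+z'$ with $z':e=0$. Then $W\,\tilde qz:z=(\sigma:z)^2+|\sigma|^2|z'|^2$. From $tW=\sigma:z-\sigma:z'$ we obtain $t^2\le\frac2W\,\tilde qz:z$. From $W\le|\sigma||e|$ we obtain $|z'|^2\le\frac{|e|^2}{W}\,\tilde qz:z$. Since $|z|^2=t^2|e|^2+|z'|^2$, this proves \eqref{eq:qbounds}.

Hence $q=\tilde q/g(\phi_d)$ belongs to $\Qad$ for suitable bounds. Equation \eqref{eq:u} follows from \eqref{eq:equil}, and \eqref{eq:F} holds by the choice of $W$.
\end{proof}

\begin{corollary}\label{cor:closure}
The closure in $L^2(\Omega)$ of the set of functions attainable from $1$ is the convex set
\[
\mathcal C=\Big\{\phi\in H^1(\Omega):\ 0\le\phi\le1,\ \ \eps G_c\Delta_N\phi+\Big(\frac{G_c}{\eps}+\eta\Big)(1-\phi)\ge0\Big\},
\]
where the last inequality is understood in $H^1(\Omega)^*$.
\end{corollary}
\begin{proof}
For $\phi\le1$, the last inequality says $F(\phi,1)\ge0$. Attainable functions therefore belong to $\mathcal C$ by Lemma~\ref{lem:bounds} and \eqref{eq:F}. Testing with $\phi$ shows that $\mathcal C$ is bounded in $H^1(\Omega)$. It is also weakly closed there, and hence closed in $L^2(\Omega)$.

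For $\phi\in\mathcal C$ and $0<\delta<\frac12$, let $\phi_\delta=\delta+(1-2\delta)\mathcal R_\delta^2\phi$. Then $\delta\le\phi_\delta\le1-\delta$ and
\[
F(\phi_\delta,1)=\delta\Big(\frac{G_c}{\eps}+\eta\Big)+(1-2\delta)\mathcal R_\delta^2F(\phi,1)\ge\frac{\delta G_c}{\eps}.
\]
Moreover, $\Delta_N\mathcal R_\delta^2\phi=(\mathcal R_\delta^2\phi-\mathcal R_\delta\phi)/\delta$ is H\"older continuous. By Theorem~\ref{thm:exact}, $\phi_\delta$ is attainable from $1$, and $\phi_\delta\to\phi$ in $L^2(\Omega)$ as $\delta\to0$.
\end{proof}

The set $\mathcal C$ does not depend on the load, and it places no restriction on the shape of a crack. For any compact $\Gamma\subset\Omega$, it contains the minimizer of $\eps G_c\|\nabla\phi\|^2+(G_c/\eps+\eta)\|1-\phi\|^2$ subject to $\phi\le0$ quasi-everywhere on $\Gamma$, as truncation and downward variations show.

\begin{remark}
If $\eta=0$ and $\phi_d$ is attainable from $1$, then $r(\phi_d,1)=r(\phi_d,\phi_d)$. The same tensor thus has a trajectory with $\phi^i=\phi_d$ for all $i\ge1$, and the objective in \eqref{eq:P} vanishes for every $M$. If $\eta>0$, exact tracking is impossible for $M\ge2$. Indeed, $\phi^1=\phi^2$ gives $u^1=u^2$ by \eqref{eq:u}. Then \eqref{eq:phi} gives first $\phi^1=1$ and next $e(u^1)=0$, which contradicts $f_0\ne0$.
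\end{remark}

\section{The Range of Weakly Continuous Quantities}\label{sec:general}
In this section, we determine when a weakly continuous quantity can be prescribed with bounded fields. The use of nested thin patterns, along which a bounded quantity increases, is inspired by \cite{BK,McM}. The formulation through $L^1$-normalized test functions follows the notion of strong Lipschitz non-regularity in \cite{Tak}. Our argument uses only the symbol of the constraint and freezes one component of the field at a time.

\subsection{Sampling on Small Sets}
Let $Y=(0,1)^d$. For $U\colon Y\to\R^N$, consider finitely many equations
\begin{equation}\label{eq:A}
\sum_{|\alpha|=k_i}a_{i\alpha}\cdot\partial^\alpha U=0\quad\text{in }\mathcal D'(Y),\qquad a_{i\alpha}\in\R^N,\quad k_i\ge1,
\end{equation}
with symbols $a_i(\xi)=\sum_\alpha\xi^\alpha a_{i\alpha}$. Let $\mathcal U(R)$ be the set of solutions with $\|U\|_\infty\le R$, and let
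\[
\mathcal N=\{v\in\R^N:\ a_i(\xi)\cdot v=0\text{ for all }i\text{ and all }\xi\in\R^d\}.
\]
The constraint is called \emph{cocanceling} if $\mathcal N=\{0\}$, see \cite{VS}. A continuous function $P\colon\R^N\to\R$ is \emph{weakly continuous} if, for every $R$, weak$^*$ convergence $U_n\to U$ in $\mathcal U(R)$ implies weak$^*$ convergence $P(U_n)\to P(U)$ in $L^\infty(Y)$.

For an axis-parallel cube $S$, let $A_S$ be the homothety with positive ratio that maps $Y$ onto $S$, and let $\av VS$ be the mean of $V$ over $S$. By homogeneity, $U\circ A_S\in\mathcal U(R)$ whenever $U\in\mathcal U(R)$ and $S\subset Y$. For $\psi\in L^1(Y)$, we put $\psi_S=|S|^{-1}\psi\circ A_S^{-1}$ on $S$ and $\psi_S=0$ elsewhere. For a dyadic cube $S$, let $\mathcal D_n(S)$ be the set of its $2^{dn}$ subcubes of generation $n$, and define
\[
\osc_n(V,S)=2^{-dn}\sum_{S'\in\mathcal D_n(S)}\av V{S'}^2-\av VS^2.
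\]
This is a variance, and it is nondecreasing in $n$. It vanishes for all $n$ only if $V$ is constant a.e. on $S$. By \emph{weights} we mean nonnegative numbers with sum $1$.

In the next two lemmas, we fix $R>0$ and a nonzero vector $\ell=a_i(\xi)$. We set $\mathcal V=\{\ell\cdot U:U\in\mathcal U(R)\}$ and $B=|\ell|R$.

\begin{lemma}\label{lem:sample}
For every $\delta\in(0,1)$ there are finitely many disjoint dyadic cubes $S\subset Y$ of total volume at most $\delta$, and weights $p_S$, such that
\[
\Big|\sum_Sp_S\av VS-\av VY\Big|\le\delta\qquad\forall V\in\mathcal V.
\]
\end{lemma}
\begin{proof}
Choose $\chi\in C_c^\infty(Y)$ with $\chi\ge0$, $\int\chi=1$, and $B\|\chi-1\|_{L^1(Y)}\le\delta/4$. Let $\omega\ge0$ be smooth and $1$-periodic, with mean $1$ and support in $\mathbb Z+[0,\delta/2]$. There is a smooth periodic function $\theta$ with $\theta^{(k_i)}=\omega-1$. Testing the $i$th equation in \eqref{eq:A} with $\nu^{-k_i}\chi(x)\theta(\nu\xi\cdot x)$ gives
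\[
\int_Y\chi(x)\,\omega(\nu\xi\cdot x)\,V\,\mathrm dx=\int_Y\chi V\,\mathrm dx+O(1/\nu)\qquad(\nu\to\infty),
\]
uniformly in $V\in\mathcal V$. The integral of $\chi(x)\omega(\nu\xi\cdot x)$ tends to $1$, and the volume of $\{x\in Y:\nu\xi\cdot x\in\mathbb Z+[0,\delta/2]\}$ tends to $\delta/2$.

Normalizing for one large $\nu$, we obtain a smooth probability density $p$ with $|\int pV-\av VY|\le\delta/2$ on $\mathcal V$, whose compact support has volume less than $\delta$. Take the dyadic cubes of one generation that meet this support, and put $p_S=\int_Sp$. As the generation increases, their total volume tends to that of the support, and $\sum_Sp_S|S|^{-1}\mathbf 1_S\to p$ in $L^1(Y)$. A sufficiently high generation therefore works.
\end{proof}

Iterating this lemma produces cubes on which every $V\in\mathcal V$ oscillates little on average. These cubes overlap so little that test functions placed on them cannot cancel.

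\begin{lemma}\label{lem:iterate}
Let $\psi\in L^\infty(Y)$ with $\|\psi\|_{L^1}=1$, and let $n\ge1$ and $\delta>0$. Then there are finitely many dyadic cubes $S\subset Y$ and weights $\pi_S$ such that
\[
\sum_S\pi_S\osc_n(V,S)\le\delta\quad\forall V\in\mathcal V,\qquad\Big\|\sum_S\pi_S\psi_S\Big\|_{L^1}\ge\frac12.
\]
\end{lemma}
\begin{proof}
Choose an integer $K\ge1$ and $\delta'>0$ with $B^2/K+2B\delta'\le\delta$ and $\delta'\|\psi\|_\infty\le\frac14$. Place a rescaled copy of the family from Lemma~\ref{lem:sample}, with parameter $\delta'$, in each cube of $\mathcal D_n(Y)$, and multiply its weights by $2^{-dn}$. This gives a disjoint family $\mathcal F_1$ of total volume at most $\delta'$, with weights $p_S$. Jensen's inequality within each copy and the bound $s^2\ge t^2-2|t||s-t|$ yield
\begin{equation}\label{eq:increment}
\begin{aligned}
\sum_{S\in\mathcal F_1}p_S\av VS^2&\ge2^{-dn}\sum_{S'\in\mathcal D_n(Y)}\av V{S'}^2-2B\delta'\\
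&=\av VY^2+\osc_n(V,Y)-2B\delta'.
\end{aligned}
\end{equation}

Let $\mathcal F_0=\{Y\}$ and $p_Y=1$. Let $\mathcal F_{k+1}$ consist of the cubes $A_S(S')$ with $S\in\mathcal F_k$ and $S'\in\mathcal F_1$, with weights $p_Sp_{S'}$. Apply \eqref{eq:increment} to $V\circ A_S$, multiply by $p_S$, and sum over $S\in\mathcal F_k$ and $0\le k<K$. The squared means telescope, so
\[
\sum_{k<K}\sum_{S\in\mathcal F_k}p_S\osc_n(V,S)\le B^2+2KB\delta'.
\]
This proves the first claim for the cubes of $\mathcal F_0,\dots,\mathcal F_{K-1}$ with $\pi_S=p_S/K$.

The sets $E_k=\bigcup\mathcal F_k$ decrease with $k$. The function $\psi^{k}=\sum_{S\in\mathcal F_k}p_S\psi_S$ vanishes outside $E_k$, has $L^1$ norm $1$, and satisfies
\[
\int_{E_{k+1}}|\psi^{k}|=\int_{E_1}|\psi|\le\frac14.
\]
Define $s=\operatorname{sign}\psi^{k}$ on $E_k\setminus E_{k+1}$ for $k<K$, and $s=0$ on $E_K$. Then $|s|\le1$ and $\int s\,\psi^{k}\ge\frac34-\frac14$ for every $k<K$. Averaging over $k$ gives the second claim.
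\end{proof}

\subsection{The Dichotomy}
The answer depends only on how $P$ behaves along $\mathcal N$.

\begin{theorem}\label{thm:general}
Let $P$ be weakly continuous for the constraint \eqref{eq:A}.
\begin{enumerate}
\item Suppose that $P(z+v)=P(z)$ for all $z\in\R^N$ and $v\in\mathcal N$, as is automatic for a cocanceling constraint. Then for all $R,\delta>0$ there is $\psi\in L^\infty(Y)$ with $\int_Y\psi=0$, $\|\psi\|_{L^1}=1$, and
\[
\Big|\int_Y\psi\,P(U)\Big|\le\delta\qquad\forall U\in\mathcal U(R).
\]
Consequently, only a meagre set of functions in $C(\overline Y)$ can be written as $\sum_j\lambda_jP(U_j)$ with $\sum_j|\lambda_j|<\infty$ and uniformly bounded solutions $U_j$ of \eqref{eq:A}.
\item Otherwise, every function in $L^\infty(Y)$ equals $P(U)$ for a bounded solution $U$ of \eqref{eq:A}.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Fix $R$, and choose a basis $\ell_1,\dots,\ell_J$ of $\mathcal N^\perp$ among the vectors $a_i(\xi)$. For $0\le j\le J$, let
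\[
\mathcal U_j=\{U\in\mathcal U(R):\ \ell_1\cdot U,\dots,\ell_j\cdot U\text{ are constant a.e.}\}.
\]
These sets are weak$^*$ sequentially compact and invariant under $U\mapsto U\circ A_S$. We prove the assertion for all $\delta$ with $\mathcal U_j$ in place of $\mathcal U(R)=\mathcal U_0$, by downward induction on $j$. For $U\in\mathcal U_J$, the function $P(U)$ is constant, so any normalized bounded $\psi$ with mean zero works.

Let $j\ge1$, and let $\psi$ work for $\mathcal U_j$ and $\delta/2$. We claim that there is $n\ge1$ with
\begin{equation}\label{eq:compact}
\Big|\int_Y\psi\,P(U)\Big|\le\delta+n\osc_n(\ell_j\cdot U,Y)\qquad\forall U\in\mathcal U_{j-1}.
\end{equation}
Otherwise, choose for each $n$ a field $U_n$ that violates \eqref{eq:compact}. The left-hand side is bounded, so $\osc_n(\ell_j\cdot U_n,Y)\to0$. A subsequence converges weakly$^*$ to some $U\in\mathcal U_{j-1}$. By monotonicity in $n$, we have $\osc_k(\ell_j\cdot U,Y)=0$ for every $k$, and hence $U\in\mathcal U_j$. But weak continuity gives $|\int\psi P(U)|\ge\delta$, a contradiction.

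Now apply Lemma~\ref{lem:iterate} with $\ell=\ell_j$ and with $\delta/n$ in place of $\delta$. The function $\tilde\psi=\sum_S\pi_S\psi_S$ is bounded and has mean zero. For $U\in\mathcal U_{j-1}$, inequality \eqref{eq:compact} for the fields $U\circ A_S$ gives
\[
\Big|\int_Y\tilde\psi\,P(U)\Big|\le\sum_S\pi_S\big(\delta+n\osc_n(\ell_j\cdot U,S)\big)\le2\delta.
\]
Since $\|\tilde\psi\|_{L^1}\ge\frac12$, its normalization works for $\mathcal U_{j-1}$ and $4\delta$. As $\delta$ was arbitrary, the induction is complete.

Finally, let $\psi_k$ correspond to $R=k$ and $\delta=k^{-2}$. The functionals $H\mapsto k\int\psi_kH$ on $C(\overline Y)$ have norm $k$, and they tend to zero on each of the sums in question. By the uniform boundedness principle, these sums form a meagre set.

(2) Let $P(z+v)\ne P(z)$ with $v\in\mathcal N$. Since $v$ is orthogonal to all $a_{i\alpha}$, the field $z+t(x)v$ solves \eqref{eq:A} for every $t\in L^\infty(Y)$. Letting $t$ oscillate between two values, weak continuity shows that $s\mapsto P(z+sv)$ is affine. It is not constant, so we can solve for $t(x)$ pointwise.
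\end{proof}

\begin{remark}
For curl-free matrix fields in dimension $d\ge2$, the choices $P=\det$ and $P=\operatorname{tr}$ recover the failure of Lipschitz solvability for the Jacobian \cite{BK,McM,Tak} and for the divergence \cite{Pre,McM}. The theorem applies equally to the div--curl product in every dimension $d\ge2$.

To recover Ornstein's theorem, let $p_0,\dots,p_s$ be real homogeneous polynomials of the same positive degree, with $p_0$ outside the span of the others. For the constraint $p_0(\partial)U_0=\sum_{j\ge1}p_j(\partial)U_j$, every $v\in\mathcal N$ has $v_0=0$. Thus part (1) applies to $P(U)=U_0$. An estimate $\|p_0(\partial)\zeta\|_{L^1}\le C\sum_{j\ge1}\|p_j(\partial)\zeta\|_{L^1}$ for all test functions $\zeta$ is therefore impossible, since by the Hahn--Banach theorem it would extend every bounded $U_0$ to a bounded solution.
\end{remark}

\section{Unattainable Phase Fields}\label{sec:negative}
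We now apply Theorem~\ref{thm:general} with $d=2$ to $U=(\sigma,e)\in\Sym\times\Sym$ and $P(U)=\sigma:e$, under the constraint
\begin{equation}\label{eq:elast}
\dv\sigma=0,\qquad\partial_{22}e_{11}+\partial_{11}e_{22}-2\partial_{12}e_{12}=0.
\end{equation}
It is cocanceling, because $\sigma\xi=0$ and $\xi^\perp\cdot e\,\xi^\perp=0$ for all $\xi$ force $\sigma=e=0$. On a square, the second equation means that $e=e(u)$, and by Korn's inequality we may choose $u$ with $\|u\|_{H^1}\le C\|e\|_{L^2}$. Weak continuity of $P$ then follows from Rellich's theorem and the identity
\begin{equation}\label{eq:divcurl}
\int\zeta\,\sigma:e(u)=-\int\sigma u\cdot\nabla\zeta\qquad\forall\zeta\in C_c^\infty.
\end{equation}

The targets are taken from
\[
X=\{\phi\in H^1(\Omega)\cap C(\hat\Omega):\ \Delta_N\phi\in C(\hat\Omega)\},\qquad\|\phi\|_X=\|\phi-\Delta_N\phi\|_\infty.
\]
The resolvent $\mathcal R_1$ is an isometry of $C(\hat\Omega)$ onto $X$, and $\|\phi\|_\infty\le\|\phi\|_X$. Let $X_+$ be the open subset of $X$ on which \eqref{eq:pos} holds with $\phi^-=1$. It contains the constant $\frac12$.

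\begin{theorem}\label{thm:generic}
There is a dense $G_\delta$ set $\mathcal G\subset X$, independent of the parameters, such that the following holds for every choice of the parameters.
\begin{enumerate}
\item For every $\phi_d\in\mathcal G$ and all bounds $0<q_{\min}<q_{\max}$, we have
\[
\inf\|\phi^i-\phi_d\|>0,
\]
where the infimum runs over all $q\in\Qad$, all trajectories of $q$, and all $i\ge1$.
\item The functions attainable from $1$ form a dense but meagre subset of $X_+$.
\item The set $\mathcal G\cap X_+$ contains a function that belongs to $W^{2,p}(\Omega)$ for all $p<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: the set $\mathcal G$.} Let $x_0=(\frac14,\frac14)$ and $Y_k=x_0+2^{-k-3}Y$. Let $\psi_k$ be given by Theorem~\ref{thm:general} for \eqref{eq:elast}, $R=k$, and $\delta=k^{-2}$. Divide $Y_k$ into congruent squares $S$ of side $s_k$, and let $\Theta_k$ be the arithmetic mean of the functions $(\psi_k)_S$. Then $\|\Theta_k\|_{L^1}=1$ and $|\Theta_k|\le\|\psi_k\|_\infty/|Y_k|$, whatever the value of $s_k$.

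Suppose that $(\sigma,e)$ solves \eqref{eq:elast} on $Y_k$ and is bounded by $k$, and let $a,b\in H^1(\Omega)\cap L^\infty(\Omega)$. If $a$ and $b$ are replaced by their means on each $S$, the integral of $\Theta_k(a\,\sigma:e+b)$ has modulus at most $k^{-2}\|a\|_\infty$. By Poincar\'e's inequality, this replacement changes the integral by at most $C_ks_k(\|\nabla a\|+\|\nabla b\|)$, with $C_k$ depending only on $k$. We fix $s_k$ so small that $C_ks_k\le k^{-2}$, and obtain
\begin{equation}\label{eq:test}
\Big|\int\Theta_k\,(a\,\sigma:e+b)\Big|\le k^{-2}\big(\|a\|_\infty+\|\nabla a\|+\|\nabla b\|\big).
\end{equation}
The functionals $L_k\phi=k\int\Theta_k\,(\phi-\Delta_N\phi)$ on $X$ have norm $k$. By the uniform boundedness principle,
\[
\mathcal G=\Big\{\phi\in X:\ \sup_k|L_k\phi|=\infty,\ \ \phi(x_0)\ne0\Big\}
\]
is a dense $G_\delta$ set.

\emph{Step 2: limits of states.} Suppose that (1) fails for some $\phi_d\in\mathcal G$. Then there are $q_n\in\Qad$ and members $(u_n,\phi_n)$ of trajectories of $q_n$, with predecessors $\phi_n^-$, such that $\phi_n\to\phi_d$ in $L^2(\Omega)$. By Lemma~\ref{lem:bounds}, $\phi_n$ and $\phi_n^-$ take values in $[0,1]$ and are bounded in $H^1(\Omega)$. In particular, $\kappa q_{\min}I\preccurlyeq g(\phi_n)q_n\preccurlyeq q_{\max}I$, so the stresses $\sigma_n=g(\phi_n)q_ne(u_n)$ satisfy
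\begin{equation}\label{eq:cone}
|\sigma_n|^2+|e(u_n)|^2\le C\,\sigma_n:e(u_n)
\end{equation}
with $C$ independent of $n$. Korn's inequality holds on $\Omega$, which is a union of three overlapping rectangles. Hence $u_n$ is bounded in $H^1_D$.

We use the interior Meyers estimate for elasticity. For measurable tensors with fixed positive lower and upper bounds there is $p>2$ such that solutions of the homogeneous equation satisfy $\|e(u)\|_{L^p(\Omega')}\le C(\Omega')\|u\|_{H^1(\Omega)}$ on every disc $\Omega'\Subset\Omega$. This follows from the Caccioppoli and Korn inequalities and Gehring's lemma, or from \cite{HMW} by localization. Thus $\sigma_n:e(u_n)$ is bounded in $L^{p/2}_{\mathrm{loc}}(\Omega)$.

Pass to a subsequence along which $u_n\rightharpoonup u$ and $\phi_n^-\rightharpoonup\phi^-$ in $H^1$, $\sigma_n\rightharpoonup\sigma$ in $L^2$, and $\phi_n$ and $\phi_n^-$ converge a.e. Then $\dv\sigma=0$. By \eqref{eq:divcurl}, $\sigma_n:e(u_n)\rightharpoonup\sigma:e(u)$ in $L^{p/2}_{\mathrm{loc}}(\Omega)$, while $m(\phi_n)\to m(\phi_d)$ boundedly a.e. We can therefore pass to the limit in \eqref{eq:F} in the sense of distributions, and in \eqref{eq:cone} by weak lower semicontinuity. This gives, a.e. in $\Omega$,
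\begin{gather}
m(\phi_d)\,\sigma:e(u)=\eps G_c\Delta_N\phi_d+r(\phi_d,\phi^-),\label{eq:limit}\\
|\sigma|^2+|e(u)|^2\le C\,\sigma:e(u).\label{eq:limitcone}
\end{gather}

\emph{Step 3: the contradiction.} Since $\phi_d\ge0$ and $\phi_d(x_0)\ne0$, the function $m(\phi_d)$ has a positive lower bound near $x_0$. By \eqref{eq:limit} and \eqref{eq:limitcone}, $\sigma$ and $e(u)$ are bounded near $x_0$. Moreover,
\[
\phi_d-\Delta_N\phi_d=a\,\sigma:e(u)+b,\qquad a=-\frac{m(\phi_d)}{\eps G_c},\quad b=\phi_d+\frac{r(\phi_d,\phi^-)}{\eps G_c},
\]
where $a,b\in H^1(\Omega)\cap L^\infty(\Omega)$. Hence \eqref{eq:test} applies for all large $k$ and gives $L_k\phi_d\to0$. This contradicts $\phi_d\in\mathcal G$ and proves (1).

\emph{Step 4: the remaining claims.} The functions $\mathcal R_1h$ with $h$ Lipschitz on $\hat\Omega$ are dense in $X$, and their Laplacians are H\"older continuous. Thus (2) follows from Theorem~\ref{thm:exact} and (1).

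For (3), take $\phi\in\mathcal G$ and $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ near $x_0$. By interior elliptic regularity, $\phi\in W^{2,p}_{\mathrm{loc}}(\Omega)\cap C^1(\Omega)$ for all $p<\infty$. Therefore $\phi_d=\frac12+t\chi\phi$ belongs to $X$ and to every $W^{2,p}(\Omega)$ with $p<\infty$. For large $k$ we have $L_k\phi_d=tL_k\phi$. Hence $\phi_d\in\mathcal G\cap X_+$ for all small $t\ne0$.
\end{proof}

\section{Summary and Outlook}\label{sec:outlook}
For targets that satisfy \eqref{eq:pos} and have a bounded Neumann Laplacian, membership in $W^{2,\infty}(\Omega)$ guarantees attainability in one time step, while membership in all spaces $W^{2,p}(\Omega)$ with $p<\infty$ does not. For a generic target in $X_+$, the optimal value of \eqref{eq:P} with $M=1$ is positive for every pair of bounds, yet it tends to zero as $q_{\min}\to0$ and $q_{\max}\to\infty$.

Several questions are not settled here. We have no rate for this convergence and no description of the attainable set for prescribed bounds. The tensors of Theorem~\ref{thm:exact} are in general anisotropic and discontinuous, and we do not know whether they can be chosen so that the target is a stable state. Finally, for $\eta>0$ and $M\ge2$, it remains open which final states $\phi^M$ can be produced by one time-independent tensor.

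\end{document}
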